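# Wasserstein Generative Adversarial PINNs Learn the Law of the Whole Solution from Finitely Many Sensors at a Nearly Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Ng bounded the generalization error of physics-informed Wasserstein generative adversarial networks (WGAN-PINNs) with tanh generators and groupsort discriminators. Their bound controls one-point boundary distributions and the residual. Its rate deteriorates with the dimension, and it leaves open the accuracy of the uncertainty in the interior. We strengthen it to a bound for the law of the entire random solution. Suppose that the latent dimension is $\ell$, the boundary consists of $J$ analytic pieces, and each of $n$ realizations is read at $J(\ell+1)$ random boundary sensors. For a stable equation and a fixed generator class, the Wasserstein error in the interior is then at most a constant times the sum of the approximation error and $n^{-1/2+\eta}$, for any $\eta>0$. The exponent $1/2$ is optimal, and with $\ell$ sensors consistency can be impossible for every method. The main tool is a Lipschitz stability estimate that recovers the law of a generated field from its marginals of one fixed order. The nearly parametric rate also holds for the original one-sensor estimator and its original loss.

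## 1 Introduction

Physics-informed neural networks (PINNs) solve a partial differential equation by fitting boundary data while penalizing the residual [21]. For several classes of deterministic equations, a small loss is known to imply a small error inside the domain [22]. We study the corresponding question for random boundary data with unknown law.

### 1.1 Uncertainty Quantification

Yang and Perdikaris [29] combined PINNs with adversarial training to generate random solutions. Yang, Zhang and Karniadakis [28] trained such models on *snapshots*, that is, readings of one realization at several sensors.

Gao and Ng [11] proved a generalization bound for WGAN-PINNs trained on single readings $(x,u(x))\in\mathbb R^{d+r}$. For $p=d+r\ge3$, their main theorem states that, with high probability, the exact loss exceeds the approximation error by at most a constant times

$$
(2^{D_f}\wedge W_f)^{-1/(2p^2)}+m^{-3/(4p)}+n^{-1/(2p)}+\lambda\sqrt{\log k/k}. \tag{1}
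$$

Here $W_f,D_f$ are the width and depth of the discriminator, $\lambda$ is the weight of the residual, and $m,n,k$ count generated, observed and interior samples. A variant has sampling terms of order $m^{-1/4}$ and $n^{-1/4}$, multiplied by the complexity of the discriminator. It retains the first term of (1), so its overall rate also depends on $p$. The authors name an interior guarantee as the most important question left open.

For WGANs without a differential equation, better sampling exponents, which depend on the ambient, latent or intrinsic dimension, are proved in [6, 12]. Stéphanovitch, Aamari and Levrard [24] obtain minimax rates for smooth generators, and these approach $n^{-1/2}$ as the smoothness grows. With network discriminators they assume an injective, nondegenerate generator whose image has positive reach. Otherwise they use a tailored family of optimal potentials, as in [17]. Nearly optimal groupsort approximation rates for Hölder functions are given in [13]. None of these results controls a random field away from the observed coordinates.

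### 1.2 The Contribution

We allow $K\ge1$ sensors per realization, so that $K=1$ is the estimator of [11]. Theorem 3 strengthens (1) in three ways.

1. **The interior.** For $K\ge J(\ell+1)$ it bounds the Wasserstein distance between the laws of the generated and the true *functions*, on the boundary and in the domain, at rate $n^{-1/2+\eta}$. This number of sensors does not depend on the accuracy or on the size of the generator. On a ball, $\ell+1$ sensors suffice in every dimension.
2. **The rate.** For every $K$, including $K=1$, the discriminator term decays faster than any power of $W_f\wedge D_f$, and the residual term is of order $\lambda\log k/k$. The price is a factor in front of the approximation error that does not depend on the generator class. No injectivity or nondegeneracy is assumed.
3. **Leading constant one.** A second bound keeps the constant one. It improves the first three exponents of (1) when $K=1$, and it extends to the law of the whole field as $K$ grows.

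Section 2 describes the model and Section 3 proves the bounds. Section 4 gives examples and lower bounds. The discriminators are constructed in the Appendix.

### 1.3 Some Limitations

Our constants depend on the dimensions. The constant in item 1 also depends on the generator class, comes from a compactness argument, and multiplies the approximation error. When that error is not small, item 3 is the useful statement. We show that $\ell$ sensors can be too few, but we do not claim that $J(\ell+1)$ is minimal. As in [11], we study a global minimizer of the empirical loss and not the training dynamics.

### 1.4 Notations

The variable $x$ includes time, $|\cdot|$ is the Euclidean norm, and $a\wedge b=\min(a,b)$. We write $\mathbf W_1$ for the Wasserstein-1 distance on $\mathbb R^p$.

Constants $C_p$ depend only on $p$. Constants $C$ may depend on the generator class, the domain, the boundary sampling law, the equation, $K$, and exponents $\beta,\eta$ where these occur. They do not depend on $m,n,k,\lambda,\delta,W_f,D_f$, on particular generators, or on the law of the solution.

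## 2 The Generative Adversarial Model

### 2.1 Wasserstein Generative Adversarial Networks

The discriminator class $\mathcal F$ consists of the networks $\mathbb R^p\to\mathbb R$ with $D_f$ hidden layers of even width $W_f$, whose activation sorts coordinates in pairs [1, 25]. Rows of the first weight matrix have Euclidean norm at most one. All other rows have $\ell_1$ norm at most one, and biases are free. These functions are 1-Lipschitz and $\mathcal F=-\mathcal F$. Hence

$$
d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)
$$

is a pseudometric bounded by $\mathbf W_1$.

### 2.2 Physics-Informed Neural Networks

Let $\Omega\subset\mathbb R^d$ be bounded, and let the compact set $\Gamma\subset\partial\Omega$ carry the initial and boundary data. The solution $u$ is a jointly measurable random field with values in $\mathbb R^r$ that satisfies $\mathcal Lu=b$ in $\Omega$. Points are sampled from laws $p_\Gamma$ and $p_\Omega$, and the latent variable is $z\sim\mathcal N(0,I_\ell)$.

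As in [11], the class $\mathcal G$ consists of the tanh networks $g(x,z)$ with $D_g\ge1$ hidden layers of width $W_g$, whose weights and output biases are bounded by $M$. Hidden biases are free. The derivatives of any given order are bounded uniformly over $\mathcal G$. The residual is

$$
R(g)=\mathbb E_{x\sim p_\Omega,\,z}\,|\mathcal Lg(x,z)-b(x)|^2 .
$$

Let $\mathcal C=\{g(\cdot,z)|_\Gamma: g\in\mathcal G,\ z\in\mathbb R^\ell\}$. The variable $z$ only shifts the first-layer biases, and

$$
\tanh(a+a')=\frac{\tanh a+\tau}{1+\tau\tanh a},\qquad \tau=\tanh a'.
$$

The denominator is positive for real $a$ and $\tau\in[-1,1]$. Replacing each hidden bias by such a parameter $\tau$ gives

$$
\mathcal C\subset\{G(\cdot,\theta)|_\Gamma:\theta\in\Theta\}, \tag{2}
$$

where $\Theta$ is a compact box and $G$ is real analytic near $\mathbb R^d\times\Theta$.

### 2.3 The WGAN-PINNs Model with $K$ Sensors

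Let $X=(x_1,\dots,x_K)\sim p_\Gamma^{\otimes K}$ be independent of $u$ and $z$. The snapshot of a function $c$ is

$$
Y(X,c)=\big(x_j,\ K^{-1/2}c(x_j)\big)_{j\le K}\in\mathbb R^p,\qquad p=K(d+r).
$$

Let $\nu$ be the law of $Y(X,u)$ and $\mu_g$ the law of $Y(X,g(\cdot,z))$. The empirical versions $\hat\nu$, $\hat\mu_g$ and $\hat R$ use $n$, $m$ and $k$ i.i.d. samples respectively. The trained generator is

$$
\tilde g\in\arg\min_{g\in\mathcal G}\ \big\{d_{\mathcal F}(\hat\mu_g,\hat\nu)+\lambda\hat R(g)\big\}. \tag{3}
$$

For an approximate minimizer, add its tolerance to $\varepsilon$ in all bounds below.

Let $\mathbf W_\Gamma(g,u)$ be the Wasserstein-1 distance between the laws of $g(\cdot,z)$ and $u$ in the function space $L^2(p_\Gamma)$. We consider two exact losses:

$$
\mathrm{Loss}_K(g)=\mathbf W_1(\mu_g,\nu)+\lambda R(g),\qquad
\mathrm{Loss}_\infty(g)=\mathbf W_\Gamma(g,u)+\lambda R(g).
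$$

The loss of [11] is $\mathrm{Loss}_1$. Reading two coupled fields at the same sensors and using Jensen's inequality gives $\mathbf W_1(\mu_g,\nu)\le\mathbf W_\Gamma(g,u)$. Thus $\mathrm{Loss}_K\le\mathrm{Loss}_\infty$ for every $K$.

We write $\|v\|_\Gamma=\sup_\Gamma|v|$ and $\|v\|_X=\max_j|v(x_j)|$. Generated snapshots have norm at most

$$
B=\sqrt K\max_{x\in\Gamma}|x|+\sqrt r\,(W_g+1)M .
$$

## 3 Generalization and Convergence

The first term of (1) comes from approximating every Lipschitz function. Bai, Ma and Risteski [2] observed that a discriminator only has to tell two *generators* apart. We apply this principle twice: to pass from $d_{\mathcal F}$ to $\mathbf W_1$ (Theorem 1), and from snapshots to fields (Theorem 2). The true solution enters only through the triangle inequality, so it need not be analytic or low dimensional.

**Assumption 1 (Moment).** $B_u:=(\int|y|^3d\nu)^{1/3}<\infty$.

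**Assumption 2 (Operator).** The function $b$ is bounded and $\mathcal Lv(x)=\Psi\big(x,(\partial^\alpha v(x))_{|\alpha|\le q}\big)$. On bounded sets, $\Psi$ is bounded and is Lipschitz in its second argument, uniformly in $x$.

*Remark.* The moment condition is that of [11], and Assumption 2 covers all equations treated there. We need no separate tail condition and no relation between the sizes of the two networks.

**Assumption 3 (Boundary).** We have $\Gamma=\bigcup_{j=1}^J\gamma_j([0,1]^e)$, where each $\gamma_j$ is real analytic near $[0,1]^e$. Moreover $p_\Gamma=\sum_j(\gamma_j)_\#(w_j\,dt)$, where $w_j\in C^\infty([0,1]^e)$ is positive almost everywhere.

*Remark.* The maps need not be injective. The uniform law on a sphere has $J=1$. Faces of a box and isolated points are also admissible pieces.

**Assumption 4 (Stability).** There are a separable Banach space $\mathcal X$ of functions on $\Omega$ and a constant $C_S$ such that, almost surely, for all $v=g(\cdot,z)$ with $g\in\mathcal G$,

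$$
\|v-u\|_{\mathcal X}\le C_S\big(\|v-u\|_{L^2(p_\Gamma)}+\|\mathcal Lv-b\|_{L^2(p_\Omega)}\big).
$$

We write $\mathbf W_\Omega(g,u)$ for the Wasserstein-1 distance between the two laws in $\mathcal X$.

*Remark.* This is ordinary continuous dependence for the deterministic equation. Section 4.1 verifies it for two nonlinear problems.

### 3.1 Convergence Analysis of the Empirical Loss

We recall three standard estimates.

**Proposition 1.** Let $\hat\nu$ be the empirical measure of $n\ge2$ samples from a law $\nu$ on $\mathbb R^p$, $p\ge2$, with $(\int|y|^3d\nu)^{1/3}\le B_u$.

1. $\mathbb E\mathbf W_1(\hat\nu,\nu)\le C_pB_un^{-1/p}$, with an extra factor $\log n$ if $p=2$ [10].
2. $\mathbb E\,d_{\mathcal F}(\hat\nu,\nu)\le C_pB_u\sqrt{\mathrm{Pdim}(\mathcal F)/n}$, where Pdim is the pseudo-dimension. This is [27, Theorems 2.6.7 and 2.14.1] for the subclass $f(0)=0$, which has envelope $|y|$.
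3. $\mathrm{Pdim}(\mathcal F)\le C_p(W_fD_f)^2\log(W_fD_f)$. This is the bound of [4] for ReLU networks, since four ReLU units sort a pair.

For $m,n,k\ge2$ and $\delta\in(0,1)$, put $t_j=\log(j/\delta)/j$ and

$$
s(j)=\big(j^{-1/p}(\log j)^{\mathbf 1\{p=2\}}\big)\wedge\sqrt{\mathrm{Pdim}(\mathcal F)/j},
$$

$$
\varepsilon=C_p\big\{B\,s(m)+B_u\,s(n)+B_u(n\delta)^{-1/2}\big\}+C\sqrt{t_m}.
$$

**Lemma 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy

$$
d_{\mathcal F}(\hat\nu,\nu)+d_{\mathcal F}(\hat\mu_g,\mu_g)\le\varepsilon,\qquad
|\hat R(g)-R(g)|\le C\big(\sqrt{R(g)t_k}+t_k\big). \tag{4}
$$

*Proof.* By the Efron–Stein inequality, $d_{\mathcal F}(\hat\nu,\nu)$ has variance at most $B_u^2/n$. Proposition 1 and Chebyshev's inequality bound this term.

For $T\ge2$ there is a net $\mathcal G_T\subset\mathcal G$, with $\log|\mathcal G_T|\le C\log T$, that approximates every generator and its $x$-derivatives up to order $q$ within $1/T$ on $\bar\Omega\times\{|z|\le T\}$. Indeed, since tanh saturates exponentially, clipping the hidden biases to $[-CT,CT]$ changes these quantities by at most $1/(2T)$. They are $CT$-Lipschitz in the parameters, so a grid of the clipped parameters gives the net.

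Take $T=Cm/\delta$. With probability at least $1-\delta/5$, all $m$ latent samples satisfy $|z|\le T$. Replacing $g$ by its net element then changes $\mu_g$ and $\hat\mu_g$ by at most $C/T$ in $\mathbf W_1$. Changing one sample changes $d_{\mathcal F}(\hat\mu_g,\mu_g)$ by at most $2B/m$. Proposition 1, McDiarmid's inequality and a union bound over the net give the first claim.

For the second claim take $T=Ck/\delta$. Squared residuals lie in $[0,C]$, so their variance is at most $CR(g)$. Apply Bernstein's inequality on the net and pass to all of $\mathcal G$ in the same way. ∎

*Remark.* Uniformity in $g$ is needed because $\tilde g$ depends on the samples. The proofs of Lemmas 2 and 4 in [11] use estimates that hold for a fixed generator.

By (3), on the event (4) every $g\in\mathcal G$ satisfies

$$
d_{\mathcal F}(\mu_{\tilde g},\nu)+\lambda\hat R(\tilde g)\le\mathbf W_1(\mu_g,\nu)+\lambda\hat R(g)+2\varepsilon. \tag{5}
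$$

The next two lemmas use standard arguments. They give the bounds with leading constant one.

**Lemma 2.** For all $g\in\mathcal G$,

$$
\mathbf W_1(\mu_g,\nu)\le d_{\mathcal F}(\mu_g,\nu)+C_p(B+B_u)(2^{D_f}\wedge W_f)^{-2/(3p-1)}.
$$

*Proof.* Let $f$ be 1-Lipschitz with $\int f\,d(\nu-\mu_g)=\mathbf W_1(\mu_g,\nu)$, and let $0<h<1$. Choose an $hB$-net $V$ of the ball of radius $B$, with at most $C_ph^{-p}$ points. Choose at most $C_ph^{-(p-1)/2}$ unit vectors $a$ such that $\max_a a\cdot y\ge(1-h)|y|$ for all $y$. Put

$$
\bar f(y)=\min_{v\in V}\max_a\{f(v)+a\cdot(y-v)\}.
$$

Then $\bar f\ge f-h(|y|+B)$ everywhere, and $\bar f\le f+2hB$ on the ball. Hence

$$
\int\bar f\,d(\nu-\mu_g)\ge\mathbf W_1(\mu_g,\nu)-h(3B+B_u).
$$

Pad both lists to powers of two. The function $\bar f$ is then a binary tree of maxima and minima of at most $C_ph^{-(3p-1)/2}$ affine functions. It lies in $\mathcal F$ when this number is at most $2^{D_f}\wedge W_f$, and we choose $h$ accordingly. If no $h<1$ qualifies, use $\mathbf W_1\le B+B_u$. ∎

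**Lemma 3.** If $\mathbb E\|u\|_\Gamma<\infty$, then all $g\in\mathcal G$ satisfy

$$
\mathbf W_\Gamma(g,u)\le\mathbf W_1(\mu_g,\nu)+C'\sqrt{\log(2K)/K},
$$

where $C'$ depends only on $\mathcal G$, $\Gamma$ and $\mathbb E\|u\|_\Gamma$.

*Proof.* Let $\|\cdot\|_2$ be the norm of $L^2(p_\Gamma)$, and let $\|v\|_{2,X}^2=K^{-1}\sum_j|v(x_j)|^2$. For i.i.d. $Z_j\ge0$, the sample mean falls $t$ below its expectation with probability at most $\exp(-Kt^2/2\mathbb EZ_1^2)$ [18]. With $Z_j=|v(x_j)|^2$ and $t=a\|v\|_2$, this gives

$$
\mathbb P(\|v\|_2-\|v\|_{2,X}\ge a)\le\exp\big(-Ka^2/2\|v\|_\Gamma^2\big).
$$

By (2), $\mathcal C$ has a uniform $1/K$-net with at most $(2K)^{C'}$ elements. Put

$$
Z(X,u)=\sup_{c\in\mathcal C}\big(\|c-u\|_2-\|c-u\|_{2,X}\big)_+ .
$$

A union bound, conditional on $u$, gives $\mathbb EZ\le C'\sqrt{\log(2K)/K}$.

Lift an optimal coupling $(Y,Y')$ of $\mu_g$ and $\nu$ to $(X,z,X',u)$. If $L_g$ bounds the Lipschitz constants of generators in $x$, then

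$$
\|g(\cdot,z)-u\|_2\le\|g(\cdot,z)-u\|_{2,X'}+Z(X',u)\le(1+L_gK^{-1/2})|Y-Y'|+Z(X',u).
$$

Take expectations and use $\mathbf W_1(\mu_g,\nu)\le\mathbf W_\Gamma(g,u)\le C'$. ∎

Between two generators, Lemma 2 can be improved to any polynomial order.

**Theorem 1 (Small discriminators suffice).** Under Assumption 3, for every $\beta>0$ there is $\kappa_0=\kappa_0(p,\beta)\ge1$ such that

$$
\mathbf W_1(\mu_g,\mu_{g'})\le\kappa_0\,d_{\mathcal F}(\mu_g,\mu_{g'})+C(W_f\wedge D_f)^{-\beta}\qquad\text{for all }g,g'\in\mathcal G .
$$

The proof is in the Appendix.

### 3.2 From Finitely Many Sensors to the Whole Field

Between two generators, the additive error in Lemma 3 can be removed with a fixed number of sensors. We assume Assumption 3 and $K\ge J(\ell+1)$ throughout this subsection.

Dimension counts are known to give *injectivity* of finitely many generic measurements [3, 23, 31], and Lemma 6 adapts that idea. We need more: a Lipschitz estimate for laws that is uniform over all generators, including degenerate ones. Lipschitz comparisons with one-dimensional projections are known when a measure is discrete; see [19] and the references there.

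"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [8], which contains all tanh networks. Definable families have finite decompositions into $C^1$ cells, and definable maps do not increase dimension.

**Proposition 2.**

1. If $a$ lies in the closure of a subanalytic set $A$, there is a real analytic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=a$ and $\gamma((0,1))\subset A$ [5].
2. A definable family of subsets of $\mathbb R^N$ is a finite union of definable families with the following property. Any two points $y,y'$ of a fiber are joined in that fiber by a piecewise $C^1$ path of length at most $M_N|y-y'|$, where $M_N$ depends only on $N$ [16].
3. For a definable family of $j$-dimensional subsets of a fixed cube and an integer $a$, there is a constant $C$ such that each fiber is the union of at most $C$ images of $(0,1)^j$ under maps of $C^a$ norm at most $C$ [20].
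4. The volume of the fibers of a semialgebraic family of bounded sets is a definable function of the parameter [7].

Let $\mathcal V$ be the set of linear combinations of three elements of $\mathcal C$. The next lemma is a Bernstein inequality for analytic families, of the kind studied in [9]. We include a proof.

**Lemma 4.** There is a convex complex neighborhood $U$ of $[0,1]^e$ such that, for all $v\in\mathcal V$ and all $j$, the function $v\circ\gamma_j$ is holomorphic on $U$ and $\sup_U|v\circ\gamma_j|\le C\|v\|_\Gamma$.

*Proof.* Fix $j$. By (2), each $v\circ\gamma_j$ is a multiple of some $V(\cdot,\theta)$, where $\theta$ ranges over a compact box and $V$ is jointly analytic. Choose a small complex box $U$, the same for all $j$, such that $V$ is holomorphic near the product of $\bar U$ and the parameter box. Let $m_0(\theta)$ and $m_1(\theta)$ be the maxima of $|V(\cdot,\theta)|$ on $[0,1]^e$ and on $\bar U$.

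Suppose that no bound $m_1\le Cm_0$ holds. Then the subanalytic set

$$
\{(\theta,a):0<a<1,\ m_0(\theta)<a\,m_1(\theta)\}
$$

has a limit point with $a=0$. Proposition 2(1) gives an analytic arc $\theta(s)$ along which $m_1>0$ and $m_0/m_1\to0$ as $s\downarrow0$.

Expanding in $s$ gives $V(\cdot,\theta(s))=s^i(V_i+O(s))$ uniformly on $\bar U$, with $V_i$ holomorphic and not identically zero. Such a function cannot vanish on the real cube. So $m_0/m_1$ has a positive limit, a contradiction. ∎

Cauchy's estimates now give, for each order $a$,

$$
\|v\circ\gamma_j\|_{C^a([0,1]^e)}\le C(a)\|v\|_\Gamma\qquad(v\in\mathcal V). \tag{6}
$$

The set $\{v\in\mathcal V:\|v\|_\Gamma\le1\}$ is therefore relatively compact in $C(\Gamma)$, and hence equicontinuous. So there is a finite set $E\subset\Gamma$ such that the linear map $\Phi v=(v(x))_{x\in E}$ satisfies

$$
\tfrac12\|v\|_\Gamma\le|\Phi v|\le C\|v\|_\Gamma\qquad(v\in\mathcal V). \tag{7}
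$$

The size of $E$ depends on the architecture. The remaining steps remove this dependence from the number of sensors.

**Lemma 5.** For a definable family of sets of dimension at most $\ell$ in $\mathbb R^N$, there is a constant $C$ with the following property. Each fiber is a union of at most $C$ pieces, and each piece has a set $I$ of at most $\ell$ coordinates such that $|y-y'|\le C|(y-y')_I|$ on the piece. In particular, uniformly bounded fibers have $h$-nets of size $O(h^{-\ell})$ for $0<h\le1$, uniformly in the fiber.

*Proof.* Decompose the family into $C^1$ cells. Split further so that, on each part, the tangent spaces of the fibers are within $a$ of a fixed subspace $P$ of dimension at most $\ell$. Then apply Proposition 2(2). Integrating along the resulting paths gives

$$
\operatorname{dist}(y-y',P)\le aM_N|y-y'|.
$$

A largest minor of an orthonormal basis of $P$ selects a set $I$ of $\dim P$ coordinates with $|v|\le C(N)|v_I|$ on $P$. Choose $a$ small in terms of $N$. ∎

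For $g,g'\in\mathcal G$, let $\mathcal M\subset\mathcal C$ consist of all $g(\cdot,z)|_\Gamma$ and $g'(\cdot,z)|_\Gamma$. The sets $\Phi(\mathcal M)$ form a definable family of dimension at most $\ell$.

Regard $p_\Gamma$ as a mixture of $J$ components. Let $\mathbb Q$ be the law of $X$ conditioned on $\ell+1$ prescribed sensors being drawn from each component. Then $\mathbb Q\le Cp_\Gamma^{\otimes K}$.

**Lemma 6.** For every $\alpha>0$ there is $a>0$ such that, for all $g,g'\in\mathcal G$ and $c_0\in\mathcal M$,

$$
\mathbb Q\big(\|c-c_0\|_X\ge a\|c-c_0\|_\Gamma\ \text{ for all }c\in\mathcal M\big)\ge1-\alpha .
$$

*Proof.* Let

$$
\mathcal H=\big\{(c-c_0)/|\Phi(c-c_0)|:c\in\mathcal M\setminus\{c_0\}\big\}.
$$

The sets $\Phi(\mathcal H)$ form a bounded definable family of dimension at most $\ell$, and differences of elements of $\mathcal H$ lie in $\mathcal V$. By Lemma 5 and (7), $\mathcal H$ has $h$-nets of size $Ch^{-\ell}$ in $C(\Gamma)$.

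Suppose that the lemma fails. Then there are sets $\mathcal H_i$ of this form with $\mathbb Q(\inf_{v\in\mathcal H_i}\|v\|_X<1/i)>\alpha$. They lie in one compact subset of $C(\Gamma)$. Along a subsequence, their closures therefore converge in the Hausdorff metric to a compact set $\mathcal H_\infty$.

This set again has $h$-nets of size $Ch^{-\ell}$, and its elements satisfy $|\Phi v|=1$. By Lemma 4 and Montel's theorem, its elements are analytic on each piece and their differences satisfy (6). With probability at least $\alpha$, infinitely many of the above events occur, and then some $v\in\mathcal H_\infty$ vanishes at all sensors. We show that this has probability zero.

Such a $v$ has a scalar component $\varphi\not\equiv0$ of some $v\circ\gamma_j$. It vanishes at the parameters $t_0,\dots,t_\ell$ of the sensors prescribed to piece $j$, which almost surely lie in $(0,1)^e$. Each zero has finite order. So there are multi-indices $\alpha_i$, coordinate directions $k_i$, rational boxes $B_i\ni t_i$ and an integer $N$ with

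$$
\partial^{\alpha_i}\varphi(t_i)=0,\qquad|\partial_{k_i}\partial^{\alpha_i}\varphi|\ge1/N\ \text{ on }B_i\qquad(0\le i\le\ell).
$$

There are countably many choices of these data, of $j$ and of the component. Fix one. The elements of $\mathcal H_\infty$ that satisfy the lower bounds have an $h$-net of size $Ch^{-\ell}$ chosen among themselves. By (6), the net element near $v$ has a component $\varphi'$ with $|\partial^{\alpha_i}\varphi'(t_i)|=O(h)$ for every $i$.

For a fixed net element, the derivative bound confines each $t_i\in B_i$ to a set of volume $O(h)$. The $t_i$ are independent with bounded densities. The probability is thus $O(h^{-\ell}h^{\ell+1})$, and we let $h\to0$. ∎

**Theorem 2 (Finitely many sensors suffice).** Under Assumption 3, if $K\ge J(\ell+1)$, then

$$
\mathbf W_\Gamma(g,g')\le C\,\mathbf W_1(\mu_g,\mu_{g'})\qquad\text{for all }g,g'\in\mathcal G .
$$

This holds even when the transport cost on the left is $\|\cdot\|_\Gamma$.

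*Proof.* For a Lipschitz function $f$ on $\mathbb R^p$, define $(\mathcal Tf)(c)=\mathbb E_Xf(Y(X,c))$. Its Lipschitz constant for $\|\cdot\|_\Gamma$ is at most that of $f$. We show that every 1-Lipschitz function $F$ on $\mathcal M$ equals $\mathcal Tf$ for a $C$-Lipschitz $f$. Then

$$
\mathbb EF(g(\cdot,z))-\mathbb EF(g'(\cdot,z))=\int f\,d(\mu_g-\mu_{g'})\le C\,\mathbf W_1(\mu_g,\mu_{g'}),
$$

and Kantorovich duality finishes the proof.

*Step 1: pieces.* By Lemma 5 and (7), $\mathcal M$ is a union of at most $C$ pieces $S$. Each has a nonempty set $E_S\subset E$ of at most $\ell$ points such that $\|c-c'\|_\Gamma\le C\max_{E_S}|c-c'|$ on $S$. Put

$$
\chi(X)=\Big(1-h_0^{-1}\max_{x\in E_S}\min_j|x-x_j|\Big)_+ .
$$

By the equicontinuity noted after (6), a small $h_0>0$, independent of $g,g'$, ensures that

$$
\|c-c'\|_\Gamma\le C\|c-c'\|_X\qquad\text{if }c,c'\in S\text{ and }\chi(X)>0. \tag{8}
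$$

Under $\mathbb Q$ every boundary piece carries more than $\ell$ sensors, and only finitely many sets $E_S$ are possible. Hence $\mathbb Q(\chi\ge1/2)\ge2\alpha$ for some $\alpha>0$ independent of $g,g',S$.

*Step 2: representation on one piece.* Let $F$ be 1-Lipschitz and vanish on a nonempty set $A\subset\mathcal M$. We construct a $C$-Lipschitz $f$ with $\mathcal Tf=F$ on $A\cup S$. Define

$$
\rho(c)=\inf_{c'\in A}\|c-c'\|_\Gamma,\qquad
\rho_X(c)=\chi(X)\inf_{c'\in A}\|c-c'\|_X,\qquad
\bar\rho(c)=\mathbb E_X\rho_X(c).
$$

All three are 1-Lipschitz in $c$, and $\rho_X\le\rho$. Lemma 6 with $c_0=c$ gives $\rho_X(c)\ge a\rho(c)/2$ with $\mathbb Q$-probability at least $\alpha$. Therefore $\rho\le C\bar\rho$.

Set $\omega=F/\bar\rho$, with $\omega=0$ where $\rho=0$. Since $|F|\le\rho$, we have $|\omega|\le C$ and $F=\omega\bar\rho$. Put $f_X(c)=\omega(c)\rho_X(c)$, so that $\mathbb E_Xf_X=F$. The identities

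$$
f_X(c)-f_X(c')=\rho_X(c)\,[\omega(c)-\omega(c')]+\omega(c')\,[\rho_X(c)-\rho_X(c')],
$$

$$
\bar\rho(c)\,[\omega(c)-\omega(c')]=F(c)-F(c')+\omega(c')\,[\bar\rho(c')-\bar\rho(c)],
$$

together with $\rho_X\le C\bar\rho$, show that $f_X$ is $C$-Lipschitz for $\|\cdot\|_\Gamma$. In fact,

$$
|f_X(c)-f_X(c')|\le C\|c-c'\|_X\qquad(c,c'\in A\cup S).
$$

This is trivial if $\chi(X)=0$. Otherwise, for $c,c'\in S$ it follows from (8). For $c'\in A$ it follows from $f_X(c')=0$ and $\rho_X(c)\le\|c-c'\|_X$.

Elements of $\mathcal C$ are uniformly bounded and Lipschitz in $x$, and $\chi$ is Lipschitz. Hence $|f_X(c)-f_{X'}(c)|\le C|X-X'|$. Consequently, for $c,c'\in A\cup S$,

$$
|f_X(c)-f_{X'}(c')|\le C\big(\|c-c'\|_X+|X-X'|\big)\le C\,|Y(X,c)-Y(X',c')|.
$$

So $f(Y(X,c)):=f_X(c)$ is well defined and $C$-Lipschitz. Extend it to $\mathbb R^p$ with the same constant.

*Step 3: iteration.* After subtracting a constant, $F$ vanishes at one point, which we take as $A$. Step 2 leaves a remainder $F-\mathcal Tf$ that is $(1+C)$-Lipschitz and vanishes on $A\cup S$. Rescale it and repeat with the next piece. After a bounded number of steps the remainder vanishes on $\mathcal M$. The sum of the functions obtained is the required $f$. ∎

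### 3.3 Generalization Error

Put

$$
\mathcal E=C_p(B+B_u)(2^{D_f}\wedge W_f)^{-2/(3p-1)}+2\varepsilon+C\lambda\sqrt{t_k},\qquad
\mathcal E_\beta=(W_f\wedge D_f)^{-\beta}+\varepsilon+\lambda t_k .
$$

**Theorem 3 (Generalization of WGAN-PINNs on the boundary and in the interior).** Suppose that Assumptions 1 and 2 hold, and let $\tilde g$ solve (3). With probability at least $1-\delta$, all of the following hold.

**(a)** For every $K\ge1$,

$$
\mathrm{Loss}_K(\tilde g)\le\inf_{\mathcal G}\mathrm{Loss}_K+\mathcal E .
$$

If $\mathbb E\|u\|_\Gamma<\infty$, then also

$$
\mathrm{Loss}_\infty(\tilde g)\le\inf_{\mathcal G}\mathrm{Loss}_\infty+\mathcal E+C'\sqrt{\log(2K)/K}.
$$

**(b)** Under Assumption 3, for every $K\ge1$ and $\beta>0$,

$$
\mathrm{Loss}_K(\tilde g)\le\kappa\inf_{\mathcal G}\mathrm{Loss}_K+C\mathcal E_\beta ,
$$

where $\kappa$ depends only on $p$ and $\beta$.

**(c)** Under Assumption 3, if $K\ge J(\ell+1)$, then for every $\beta>0$,

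$$
\mathrm{Loss}_\infty(\tilde g)\le C\Big(\inf_{\mathcal G}\mathrm{Loss}_\infty+\mathcal E_\beta\Big).
$$

**(d)** Under Assumption 4, the bounds on $\mathrm{Loss}_\infty$ pass to the interior:

$$
\mathbf W_\Omega(\tilde g,u)\le C_S\Big(\mathrm{Loss}_\infty(\tilde g)+\frac1{4\lambda}\Big).
$$

*Proof.* Fix $K$ and work on the event (4).

(a) Since $R,\hat R\le C$, (4) gives $|\hat R-R|\le C\sqrt{t_k}$. The first bound follows from (5) and Lemma 2. The second follows from Lemma 3 and $\mathrm{Loss}_K\le\mathrm{Loss}_\infty$.

(b) By (4), $|\hat R-R|\le R/2+Ct_k$. Insert this in (5), multiply by two, and use the triangle inequality for $d_{\mathcal F}$. For every $g\in\mathcal G$,

$$
d_{\mathcal F}(\mu_{\tilde g},\mu_g)+\lambda R(\tilde g)\le4\,\mathrm{Loss}_K(g)+4\varepsilon+C\lambda t_k .
$$

Theorem 1 then gives

$$
\mathbf W_1(\mu_{\tilde g},\mu_g)+\lambda R(\tilde g)\le4\kappa_0\,\mathrm{Loss}_K(g)+C\mathcal E_\beta . \tag{9}
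$$

Add $\mathbf W_1(\mu_g,\nu)$ and take the infimum over $g$. This proves (b) with $\kappa=4\kappa_0+1$.

(c) By Theorem 2,

$$
\mathbf W_\Gamma(\tilde g,u)\le C\,\mathbf W_1(\mu_{\tilde g},\mu_g)+\mathbf W_\Gamma(g,u).
$$

Apply (9) and $\mathrm{Loss}_K(g)\le\mathrm{Loss}_\infty(g)$.

(d) Lift an optimal coupling for $\mathbf W_\Gamma(\tilde g,u)$ to a coupling of $z$ and $u$, and integrate Assumption 4. This gives

$$
\mathbf W_\Omega(\tilde g,u)\le C_S\big(\mathbf W_\Gamma(\tilde g,u)+\sqrt{R(\tilde g)}\big).
$$

Finally, $\sqrt R\le\lambda R+1/(4\lambda)$. ∎

**Corollary 1 (Nearly parametric rate).** Suppose that Assumptions 1–4 hold and $K\ge J(\ell+1)$. Let $0<\eta<1/2$, and take $m,k\ge n$, $\lambda=\sqrt n$ and $W_f\asymp D_f\asymp n^{\eta/3}$. With probability at least $1-n^{-2\eta}$,

$$
\mathrm{Loss}_\infty(\tilde g)+C_S^{-1}\,\mathbf W_\Omega(\tilde g,u)\le C\Big(\inf_{\mathcal G}\mathrm{Loss}_\infty+(1+B_u)\,n^{-1/2+\eta}\Big).
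$$

For $K=1$, Assumptions 1–3, the same sizes and any $\lambda\le\sqrt n$ give, with the same probability,

$$
\mathrm{Loss}_1(\tilde g)\le\kappa(d+r,\eta)\inf_{\mathcal G}\mathrm{Loss}_1+C(1+B_u)\,n^{-1/2+\eta}.
$$

*Proof.* Take $\delta=n^{-2\eta}$ and $\beta=3/(2\eta)$. By Proposition 1(3), both $s(m)$ and $s(n)$ are at most $Cn^{-1/2+2\eta/3}\sqrt{\log n}$. Also $t_m,t_k\le C\log n/n$. Apply Theorem 3(b)–(d). ∎

### 3.4 Discussion

To compare with (1), take $K=1$, $p\ge3$ and the failure probability $\delta=m^{-1/(4p)}+n^{-1/(2p)}+2/k$ used in [11]. For a fixed generator class, part (a) bounds the excess loss by a constant times

$$
(2^{D_f}\wedge W_f)^{-2/(3p-1)}+m^{-1/p}+n^{-1/p}+\lambda\sqrt{\log k/k}.
$$

Sampling rates of this kind are known for WGANs [12]. We record them to show that Theorem 3 contains the rates in (1). The new content is the control of $\mathrm{Loss}_\infty$ and $\mathbf W_\Omega$, and the dimension-free exponent in Corollary 1.

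Parts (a) and (d) also give an interior statement without a compactness constant. Let the sample sizes and the discriminator grow, and then let $K\to\infty$. In probability, the interior error is asymptotically at most $C_S\big(\inf_{\mathcal G}\mathrm{Loss}_\infty+1/(4\lambda)\big)$.

## 4 Examples

In this section the sampling laws are uniform and solutions are classical.

### 4.1 Semilinear Elliptic and Burgers Equations

Let $\mathcal Lv=-\Delta v+\phi(v)$ on a ball, with $\phi$ nondecreasing and locally Lipschitz. For $w=v-u$, Kato's inequality gives $-\Delta|w|\le|\mathcal Lv-b|$. Test it with the function $\psi$ that solves $-\Delta\psi=1$ and vanishes on $\Gamma$:

$$
\int_\Omega|w|\le\int_\Gamma|\partial_n\psi|\,|w|+\int_\Omega\psi\,|\mathcal Lv-b|.
$$

So Assumption 4 holds with $\mathcal X=L^1(\Omega)$. Since $J=1$, Corollary 1 applies with $\ell+1$ sensors.

Next let $\mathcal Lv=v_t+vv_x-\frac12v_{xx}$ and $b=0$ on $(-1,1)\times(0,1)$. Here $\Gamma$ is the parabolic boundary and $J=3$. Assume that $|u|$ has a deterministic bound. With $a=(u+v)/2$,

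$$
|w|_t+(a|w|)_x-\tfrac12|w|_{xx}\le|\mathcal Lv|.
$$

For large $A$, the function $\psi(x)=\cosh A-\cosh Ax$ satisfies $\frac12\psi''+|a||\psi'|\le-1$. Testing with $\psi$ again gives Assumption 4 in $L^1(\Omega)$.

### 4.2 The Exponent $1/2$ Is Optimal

The fields $u_s(x,t)=-\tanh(x+z_1+s)$ solve the Burgers equation above. They belong to $\mathcal G$ when $D_g=1$ and $M\ge1$, so the approximation error is zero. Corollary 1 then gives interior error $O(n^{-1/2+\eta})$.

Comparing the means of $\int_\Omega u_s$ shows that $\mathbf W_\Omega(u_0,u_s)\ge cs$ for $0\le s\le1$, with $c>0$. For $s=n^{-1/2}$, the laws of the two training samples have Kullback–Leibler divergence at most $ns^2/2=1/2$. Their total variation distance is therefore at most $1/2$. For every $K$, any estimator has error at least $cn^{-1/2}/2$ with probability at least $1/4$ under one of the two laws.

### 4.3 Too Few Sensors

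**Proposition 3.** For every $\ell\ge1$ there are two tanh networks $g_\pm$, with latent dimension $\ell$, whose boundary values have the same snapshot laws for all $K\le\ell$, while their harmonic extensions have different laws in $L^1(\Omega)$. No estimator based on such snapshots is consistent for both.

*Proof.* We use a parity construction. Let $\Omega$ be a convex polygon with sides $0,\dots,\ell$, or an interval if $\ell=1$. Let $a_j$ be affine, zero on side $j$, and positive in $\Omega$. For $t\in\mathbb R^s$ put

$$
\Pi_s(t)=\sum_{\sigma\in\{\pm1\}^s}\sigma_1\cdots\sigma_s\tanh(t_*+h\,\sigma\cdot t).
$$

This function is odd in each variable. As $h\to0$, the function $h^{-s}\Pi_s(t)$ tends to $2^s\tanh^{(s)}(t_*)\prod t_i$, and it is dominated by $C\prod|t_i|$. Choose $t_*$ so that these derivatives are nonzero for $s=\ell+1$ and $s=2\ell$. Define

$$
g_\pm(x,z)=\sum_{j=1}^\ell\Pi_{\ell+1}\big((a_i(x))_{i\ne j},z_j\big)\ \pm\ \Pi_{2\ell}\big(a_1(x),\dots,a_\ell(x),z\big).
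$$

On side $j\ge1$ only the $j$-th summand survives, and on side $0$ only the last term survives.

With $K\le\ell$ sensors some side is missed. If side $0$ is missed, the two snapshots coincide. If side $j\ge1$ is missed, the reflection $z_j\mapsto-z_j$ turns one into the other. So the snapshot laws agree.

Now take $x_j$ in the relative interior of side $j$. The two expectations $\mathbb E\prod_{j=0}^\ell g_\pm(x_j,z)$ are negatives of each other. By dominated convergence they are nonzero for small $h$. The boundary laws therefore differ. Harmonic extension is continuous and injective from $C(\Gamma)$ to $L^1(\Omega)$, so the interior laws differ too. ∎

In particular, the single readings used in [11] cannot give a general interior guarantee.

## 5 Conclusion

WGAN-PINNs propagate uncertainty correctly through a stable equation, up to a multiple of the approximation error, once each realization is read at a fixed finite number of boundary points. That number depends only on the latent dimension and on the number of analytic pieces of the boundary, and the rate is nearly parametric. It remains open to find an explicit constant in Theorem 2 and the exact number of sensors required.

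## Appendix: Proof of Theorem 1

We split transport into a bounded number of levels of small local problems, an idea due to Indyk [14]. A Boolean circuit solves the local problems, and a groupsort network simulates the circuit. The use of maxima and minima as logical gates (see [30]) and the folding of coordinates [26] are known devices.

The class $\mathcal F$ is invariant under $f\mapsto af((\cdot-y_0)/a)$ for $a>0$. So we may assume that all $\mu_g$ are supported in $[0,1]^p$. In this appendix, Lipschitz constants refer to the maximum norm. The hat function

$$
\phi_{h,v}(y)=\prod_i(1-|y_i-v_i|/h)_+
$$

is $p/h$-Lipschitz in $y$ and in $v$. Circuits use NOT gates and binary AND and OR gates, and they may depend on the generators.

**Lemma 7.** Let $\eta>0$ and $g\in\mathcal G$, and let $\zeta\le h\le1$ be powers of two. There is a circuit of size at most $C\zeta^{-\eta}$ that, given $v\in h\mathbb Z^p\cap[0,1]^p$, outputs $\int\phi_{h,v}\,d\mu_g$ within $C\zeta$, using $O(\log(2/\zeta))$ output bits.

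*Proof.* Put $e'=Ke+\ell$. By Assumption 3, the integral is a sum of $J^K$ terms

$$
\int_{[0,1]^{Ke}\times\mathbb R^\ell}\phi_{h,v}(P_0(\xi))\,Q_0(\xi)\,d\xi .
$$

Here $P_0$ is the snapshot map and $Q_0$ is the product of the densities. Their derivatives of each order are bounded uniformly in $g$.

Restricting $z$ to $[-T,T]^\ell$, with $T=\lceil\log(2/\zeta)\rceil$, costs $C\zeta$. Cut the remaining domain into $O(T^\ell\zeta^{-\eta/3})$ equal cubes of side at most $\zeta^{\eta/(3e')}$. On each cube replace $P_0,Q_0$ by Taylor polynomials of a fixed degree, large enough for an error $C\zeta^3$. The total cost is $CT^\ell\zeta^3/h\le C\zeta$.

After rescaling, each cube contributes its volume times

$$
H(v)=\int_{[0,1]^{e'}}\phi_{h,v}(P(\xi))\,Q(\xi)\,d\xi,
$$

where $P,Q$ are polynomials of fixed degree with bounded coefficients. The function $H$ is bounded and $C/h$-Lipschitz. By Proposition 2(4), its graphs over $[0,1]^p$ form a definable family with parameters $(P,Q,h)$.

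Apply Proposition 2(3) with a large order. Subdivide each chart into $O(\zeta^{-\eta/3})$ cubes and take Taylor polynomials again. The graph is then within Hausdorff distance $\zeta^3$ of a union $Z$ of $O(\zeta^{-\eta/3})$ polynomial images of $[0,1]^p$. The degrees are fixed, and the coefficients may be taken dyadic with $O(\log(2/\zeta))$ bits. The number

$$
\max\{s:(v',s)\in Z,\ |v'-v|_\infty\le\zeta^3\}
$$

is within $C\zeta^3/h\le C\zeta^2$ of $H(v)$.

Consider one polynomial image. By Tarski–Seidenberg quantifier elimination, the condition that it has such a point above a given height is a fixed Boolean combination of integer polynomial inequalities. The variables are the coefficients, $v$, $\zeta$ and the height. Bisection therefore computes $H(v)$ within $C\zeta^2$ using $C\zeta^{-\eta/3}\log^C(2/\zeta)$ gates.

Summing over the cubes, whose total volume is $O(T^\ell)$, gives error $C\zeta$ and size $C\zeta^{-\eta}$. ∎

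Call a *program* a list of functions that begins with the input coordinates. Each later entry is the maximum or minimum of two earlier entries, or an affine function of earlier entries whose linear part has $\ell_1$ norm at most one.

The last entry of a program of length $S$ belongs to $\mathcal F$ if $W_f\wedge D_f\ge2S$. Indeed, assign one sorting pair to each entry and compute one entry per layer. A stored value $t$ is carried forward as the pair $(t,t)$.

*Proof of Theorem 1.* Write $\sigma(f)=\int f\,d(\mu_g-\mu_{g'})$ and

$$
\Delta(h)=\sup\{\sigma(f):|f|\le h,\ f\text{ is 1-Lipschitz}\}.
$$

Then $\mathbf W_1(\mu_g,\mu_{g'})\le\sqrt p\,\Delta(1)$ and $\Delta(h)\le2h$. Put $c_p=4^{-p}/(p+1)$ and $A_p=4(p+2)/c_p$. Fix an integer $L\ge1$ and a power of two $N\ge2$. Constants may depend on $L$.

*Step 1: a scale.* If $\Delta(N^{-j-1})>\Delta(N^{-j})/A_p$ for all $0\le j<L$, then $\Delta(1)\le2A_p^LN^{-L}$, and (12) below holds. Otherwise take the first $j$ where this fails, and put $h=N^{-j}$ and $h'=h/N$. Then

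$$
\Delta(h)\ge A_p^{-L}\Delta(1),\qquad\Delta(h')\le\Delta(h)/A_p . \tag{10}
$$

*Step 2: localization.* Let $f^*$ attain $\Delta(h)$. The functions $\phi_{h,w}$, $w\in h\mathbb Z^p$, sum to one. Hence, for one of the $4^p$ cosets $\Lambda$ of $4h\mathbb Z^p$ in $h\mathbb Z^p$, the function

$$
f^\circ=\frac{f^*}{p+1}\sum_{w\in\Lambda}\phi_{h,w}
$$

satisfies $\sigma(f^\circ)\ge c_p\Delta(h)$. It is 1-Lipschitz and vanishes outside the interiors of the disjoint cubes $Q_w=w+[-h,h]^p$.

Call the points of $h'\mathbb Z^p$ nodes. Put $\zeta=N^{-L(p+1)}$. Lemma 7 with $\eta=1/(L(p+1))$ gives a circuit of size $CN$ that computes a number $\tilde\sigma_v$ within $C\zeta$ of $\sigma(\phi_{h',v})$ for each node $v\in[0,1]^p$. At all other nodes $\sigma(\phi_{h',v})=0$, and we set $\tilde\sigma_v=0$.

For each $w\in\Lambda$, consider the following linear program over the nodes of $Q_w$:

$$
\text{maximize }\sum_va_v\tilde\sigma_v\quad\text{subject to}\quad|a_v-a_{v'}|\le|v-v'|_\infty,\qquad a_v=0\text{ on }\partial Q_w .
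$$

Let $(a_v)$ be the solution returned by a fixed polynomial-time algorithm [15], and set $a_v=0$ outside the cubes. There are $(2N+1)^p$ variables, and the data have $O(\log N)$ bits each. So one circuit of size $CN^{c_0p}$, with $c_0$ an absolute constant, computes the solution on $Q_w$ from $w$.

Let $Ia=\sum_va_v\phi_{h',v}$. This multilinear interpolant is $p$-Lipschitz. The nodal values of $f^\circ$ are feasible, and their interpolant differs from $f^\circ$ by a $(p+1)$-Lipschitz function bounded by $h'$. There are at most $(2N^L)^p$ nodes in $[0,1]^p$. Optimality therefore gives

$$
\sigma(Ia)\ge c_p\Delta(h)-(p+1)\Delta(h')-CN^{-L}. \tag{11}
$$

*Step 3: the network.* The cells $w+[-2h,2h]^p$, $w\in\Lambda$, tile space. Take a cube that contains $[0,1]^p$ and consists of $2^s\le C/h$ cells per side. Let $y^0$ be its center and $\varrho=2^{s+1}h$ its half-side. Fold each coordinate:

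$$
t_{i,0}=y_i-y_i^0,\qquad t_{i,l}=|t_{i,l-1}|-2^{-l}\varrho\quad(1\le l\le s).
$$

The signs of $t_{i,l}$ for $l<s$ are constant inside each cell and form a Gray code for it. On the cell of $w$ we have $t_{i,s}=\pm(y_i-w_i)$, with signs determined by this code. Write $t(y)=(t_{i,s})_{i\le p}$.

For $l<s$, the function $t_{i,l}$ has slope $\pm1$ and no zero inside the cell. So $|t_{i,l}|\ge h$ on $Q_w$. Clipping to $[-h,h]$ therefore yields the code bits exactly on $Q_w$, represented by $\pm h$. In this representation AND, OR and NOT are minimum, maximum and negation, so a program can run the circuit of Step 2.

Each $a_v\in[-h,h]$ is within $h'$ of a sum $\sum_{l=1}^{\log_2N}2^{-l}hb_l$ with $b_l=\pm1$. Let the circuit output these digits. The sum is then an admissible affine step. For every node $o\in[-h,h]^p$ we obtain a program entry $\alpha_o(y)$ that, on each $Q_w$, is within $h'$ of $a_v$, where $v\in Q_w$ is the node with $t(v)=o$. Define

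$$
f_1(y)=\min_o\{\alpha_o(y)+|t(y)-o|_\infty\},\qquad\tau(y)=(h-|t(y)|_\infty)_+,
$$

$$
f=\max\{-\tau,\min\{f_1,\tau\}\}.
$$

Then $f/2$ is computed by a program of length $CN^{c_0p}$, after enlarging $c_0$. In particular $f$ is 2-Lipschitz.

At a node $v\in Q_w$, feasibility gives $|f_1(v)-a_v|\le h'$ and $|a_v|\le\tau(v)$. Hence $|f(v)-a_v|\le h'$. At the other nodes of $[0,1]^p$ we have $f(v)=a_v=0$. On $[0,1]^p$, the function $f-Ia$ is therefore bounded by $3h'$ and is $(p+2)$-Lipschitz. This gives

$$
|\sigma(f-Ia)|\le(p+2)\Delta(h').
$$

*Step 4: conclusion.* Combining this with (10) and (11),

$$
\sigma(f)\ge c_p\Delta(h)-2(p+2)\Delta(h')-CN^{-L}\ge\tfrac12c_pA_p^{-L}\Delta(1)-CN^{-L}.
$$

Thus, whenever $W_f\wedge D_f\ge CN^{c_0p}$,

$$
\mathbf W_1(\mu_g,\mu_{g'})\le4\sqrt p\,c_p^{-1}A_p^L\,d_{\mathcal F}(\mu_g,\mu_{g'})+CN^{-L}. \tag{12}
$$

Take $L=\lceil c_0p\beta\rceil$, and let $N$ be the largest admissible power of two. If no $N\ge2$ is admissible, the theorem holds after enlarging $C$. ∎
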